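# The Price of Unknown Demand in Training Profit-Optimal LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of profit-optimal LLM training of Hao and Merrill (2026) assumes that a firm knows the demand for models better than any it has built. We determine how much profit survives when the firm sees demand only up to the best quality it has trained, pays for each run from scratch, and finally sells one model. We use their compute-bound monopoly model with scaling exponent $\alpha$, in the limit of large hardware efficiency $E$. If demand follows their power law, with $\gamma<0$ and $\alpha|\gamma|<1$, up to an unknown cutoff, the best share of optimal profit that a deterministic firm can guarantee is exactly a constant $r^*(\alpha|\gamma|)<1$. Our main result is that, for $\alpha\le 1/3$, the share $r^*(\alpha)$ can be guaranteed assuming only diminishing returns to quality. This is optimal when the demand observed at the outset is linear in quality. At $\alpha=0.3$, the share lies between 81.5% and 81.8%. With an unknown cutoff, randomization cannot eliminate the loss, and a deterministic firm needs $\Theta(\log\log E)$ runs to guarantee any constant share.

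## 1 Introduction

Scaling laws let a firm predict the loss of a large model from experiments on small ones (Kaplan et al., 2020; Hoffmann et al., 2022). They do not predict what customers will pay for it. Hao and Merrill (2026) supply this link with a model in which each consumer adopts an LLM once it passes a personal quality threshold. They motivate the distribution of thresholds by diminishing returns, take it to be a known power law, and bound the profit-optimal training expenditure.

Threshold consumers create an obstacle to acting on this theory. A consumer whose threshold exceeds the best existing model buys nothing, so sales do not locate that threshold. To find out whether the power law continues, the firm must train a better model. That experiment is the very expense it is trying to optimize.

We ask how far the theory extends when the known power law is replaced by diminishing returns alone. We measure a firm by the share of the informed optimum it can guarantee, net of all its training runs. Throughout, the parameter and data exponents both equal $\alpha$, and hardware efficiency $E$ tends to infinity.

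Our first contribution is a tight lower bound on the loss (Section 4.1). Suppose the only unknown is where a power law with exponent $\gamma<0$ ends, and $\theta=\alpha|\gamma|<1$. Then the best deterministic guarantee is a constant $r^*(\theta)$, defined by a family of convex programs in Section 3. The loss $1-r^*(\theta)$ is at least $\theta/e$, and $r^*(\theta)$ vanishes exponentially as $\theta\to1$.

Our main contribution is a policy that matches this bound against *every* demand curve with diminishing returns, provided $\alpha\le1/3$ (Section 4.2). Such a curve can bend after each run, leaving the firm with sunk costs that were chosen for the wrong curve. We show that bending never hurts more than a single cutoff in linear demand.

Section 5 gives lower bounds for firms that use few runs or randomize. Section 6 evaluates the results at $\alpha=0.3$, and Section 7 discusses what they imply for inferences from spending growth.

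## 2 Setup: LLM Firms That Must Discover Demand

### 2.1 Demand, Scaling, and Profit

We first recall the model of Hao and Merrill. An LLM with $n$ parameters trained on $d$ tokens has Leontief quality $q=\min\{an^\alpha,bd^\alpha\}$. Our results hold equally for Chinchilla quality $q=(an^{-\alpha}+bd^{-\alpha})^{-1}$. Training costs $6nd/E$ dollars. Under either law, the cheapest way to reach quality $q$ uses a fixed ratio $d=\rho n$ and costs
$$C(q)=6\rho n^2/E=\kappa q^{2/\alpha}/E$$
for a constant $\kappa$.

The firm can sell $t$ tokens at unit price $\omega f(q)-\delta t$, and each costs $2n/E$ to generate. The *linking function* $f$ counts the consumers whose threshold is at most $q$. It vanishes for $q\le1$, and Hao and Merrill take it to be $f_\gamma(q)=(1-q^{-\gamma})/\gamma$ above $1$. Optimizing over $t\ge0$ gives
$$\pi(n,d)=\frac1{4\delta}\Big(\omega f(q)-\frac{2n}E\Big)_+^2-\frac{6nd}E .$$
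We call the first term *operating profit*. Let $\pi^*(f)=\max\pi(n,d)$, and let $C^*_{\rm train}$ be the training expenditure at this optimum.

### 2.2 The Discovery Problem

Our firm knows everything except $f$. It starts out knowing $f$ on $[1,q_0]$, for a fixed $q_0>1$. A *policy* adaptively trains finitely many models and pays for each. A model of quality $q$ reveals $f$ on $[1,q]$. The firm then sells tokens from at most one of its models. Its *net profit* is that model's operating profit minus all training costs.

A policy *guarantees share $r$* on a class of linking functions if its net profit is at least $r\pi^*(f)$ for every $f$ in the class. We consider two classes.

1. **Truncated power laws** $\mathcal T_\gamma$, for $\gamma<0$. These are the functions $f_\gamma(\min\{q,\bar q\})$ with cutoff $\bar q\in[q_0,\infty]$.
2. **Diminishing returns** $\mathcal D_g$. These are all nondecreasing concave functions on $[1,\infty)$ that agree with $g$ on $[1,q_0]$. Here $g$ is continuous, nondecreasing, and concave, with $g(1)=0<g(q_0)$.

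Concavity says that the density of thresholds is nonincreasing, which holds for every $f_\gamma$ with $\gamma\ge-1$. When $g(q)=q-1$, we have $\mathcal T_{-1}\subset\mathcal D_g$.

**Related Approaches.** Sardana et al. (2024) choose model size for a known inference volume, and Huang et al. (2026) study competing developers facing a known demand system. Du et al. (2026) study learning in the pricing of an LLM service.

The idea that market size is discovered by overshooting it is due to Zeira (1987) and Rob (1991), whose models are Bayesian and have cumulative capacity. Schlag and Zapechelnyuk (2021) and Malladi (2025) study search without priors in other environments. Paying for every attempt is the defining feature of online bidding (Chrobak et al., 2008), where the goal is to reach a hidden target cheaply. Our firm maximizes revenue minus cost, must decide when to stop, and faces an entire unknown curve. Our safety constraints follow the threat-based principle of El-Yaniv et al. (2001). We know of no earlier bounds for the problem above.

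### 2.3 Reduction to One Variable

Fix $\gamma<0$, taking $\gamma=-1$ when the class is $\mathcal D_g$. Assume $\theta=\alpha|\gamma|<1$ and put $p=1/\theta$. Define the *level* $x$ of a quality $q\ge1$ by
$$c(x)\triangleq\frac{x^p}{p}=\frac\kappa E\,(q^{|\gamma|}-1)^{2p},$$
so that $x\propto f_\gamma(q)^2$. Lower qualities have level $0$. The *frontier* is the highest level at which $f$ has been revealed.

Let $V(x)=\omega^2f(q)^2/(4\delta)$. Runs at levels $x_1,\dots,x_N$ have *idealized profit* $V-S$, where $V=V(\max_i x_i)$ and $S=\sum_i c(x_i)$. Write $\hat\pi=\max_x\,(V(x)-c(x))$.

**Lemma 1.** *Net profit is at most idealized profit, so $\pi^*\le\hat\pi$. Conversely, fix $\eta>0$. For large $E$, a firm that trains with ratio $\rho$ and sells its best model has net profit at least $V-S-\eta(V+S)-O_\eta(N/E)$, uniformly in $f$ and the runs.*

*Proof.* Operating profit is at most $V$, and training costs at least $C\ge c$. For the converse, $C\le(1+\eta')c+O_{\eta'}(1/E)$ for each $\eta'>0$. With $\zeta=(6\delta\rho E)^{-1/2}$, operating profit equals $(\sqrt V-\zeta\sqrt C)_+^2\ge V-\zeta(V+C)$, and $\zeta\to0$. ∎

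Dividing levels by $M$ and money by $M^p$ preserves the form of $c$. For $\mathcal T_\gamma$ we may therefore use *standard units*, in which $V(x)=\min\{x,Q\}$ and $Q$ is the level of the cutoff. In these units the initial frontier is $\Theta(E^{-\theta/(1-\theta)})$, and Lemma 1 gives $\pi^*=\hat\pi-o(1)$ uniformly in $Q$. Without a cutoff, $\hat\pi=1-\theta$ is attained only at $x=1$, and hence $C^*_{\rm train}\to\theta$.

## 3 Behavior of Firms That Guard Against a Cutoff

A *ladder* is a nonnegative sequence $y_0,y_1,\dots$ of levels, which we call rungs. It lists a firm's runs backward from the last. Write $c_j=c(y_j)$ and $T_j=\sum_{i\ge j}c_i$. The ladder's *value* is $y_0-T_0$.

If demand ends at $y_{j+1}$, the firm finds out only after spending $T_j$. To keep share $r$, it needs $y_{j+1}-T_j\ge r(y_{j+1}-c_{j+1})$. With $\epsilon=1-r$ and $G(x)=\epsilon x+rc(x)$, we therefore call a ladder *$r$-safe* if, for all $j\ge0$,
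$$T_j\le G(y_{j+1}),\qquad\text{equivalently}\qquad c_j+T_{j+2}\le\epsilon\,(y_{j+1}-c_{j+1}).\tag{1}$$
Define
$$r^*(\theta)=\max\{r\in[0,1]:\text{ some $r$-safe ladder has value at least } r(1-\theta)\}.$$

The second form of (1) shows that the $r$-safe ladders form a convex set, that this set grows with $\epsilon$, and that $c_j\le\epsilon(1-\theta)$. It also gives a *shrinking property*: multiplying a safe ladder by $\lambda\le1$ preserves (1), even with $\epsilon$ replaced by $\lambda^{p-1}\epsilon$.

The maximum exists by coordinatewise compactness and Fatou's lemma. It is positive, because $y_j=2^{-j}y_0$ is $\frac12$-safe and has positive value for small $y_0$. It is below $1$, because only the zero ladder is $1$-safe.

**Lemma 2.** *Let $r=r^*(\theta)$. The largest value of an $r$-safe ladder is $r(1-\theta)$, and exactly one ladder attains it. With $\tau_j=y_{j+1}/y_j$, this optimal ladder satisfies:*

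1. *$y_j>0$ and $T_j=G(y_{j+1})$;*
2. *$1\ge y_0>y_1>\cdots\to0$ and $y_0-c_0\ge y_1$;*
3. *$T_{j+1}\le\tau_j^pT_j$ and $\tau_{j+1}\le\tau_j$;*
4. *$c_j\le\epsilon y_{j+1}\le(T_0/c_0)\,c_j$.*

*In particular, $\log_p\ln(1/x)+O(1)$ rungs exceed $x$ as $x\to0$.*

*Proof.* A larger value would let us shrink the ladder slightly and raise $r$. Uniqueness follows from strict concavity of the value.

For (1), the value is positive, so $y_0>0$, and safety propagates positivity. If constraint $j$ were slack, shrinking the tail $y_{j+1},y_{j+2},\dots$ would raise the value.

For (2), a rung $y_0>1$ could profitably be lowered. Deleting $y_0$ leaves a safe ladder, so $y_0-c_0\ge y_1$. The other rungs decrease to $0$ because $G(y_{j+1})=T_j$ does.

For (3), the tail starting at $y_{j+1}$ could be replaced by $\tau_j(y_j,y_{j+1},\dots)$. This replacement is safe and has the same top rung, so it cannot be cheaper. Thus $G(y_{j+2})=T_{j+1}\le\tau_j^pG(y_{j+1})\le G(\tau_jy_{j+1})$.

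For (4), the first inequality follows from safety. The second holds because $\epsilon y_{j+1}\le T_j$, and $T_j/c_j$ is nonincreasing by (3). So $y_{j+1}=\Theta(y_j^p)$, which gives the count. ∎

## 4 The Optimal Share of Profit

### 4.1 Truncated Power-Law Demand

We begin with a firm that knows the shape of demand but not its extent. The proof is in Appendix A.

**Theorem 1.** *Let $\gamma<0$ and $\theta=\alpha|\gamma|<1$. As $E\to\infty$, the best share that a deterministic policy can guarantee on $\mathcal T_\gamma$ converges to $r^*(\theta)$.*

*Moreover, take any deterministic policies whose guarantees converge to $r^*(\theta)$, and run them on the untruncated $f_\gamma$. Number the runs that advance the frontier backward from $0$. For each fixed $j$, run $j$ costs $(y_j^p+o(1))\,C^*_{\rm train}$, where $y$ is the optimal ladder.*

Theorem 1 thus determines both the loss and the spending path that minimizes it. Appendix B proves the following estimates.

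**Proposition 1.** *For all $\theta\in(0,1)$, $r^*(\theta)\le1-\theta/e$. Furthermore,*
$$1-r^*(\theta)\sim\theta/e\quad(\theta\to0),\qquad r^*(\theta)=4^{-(1+o(1))/(1-\theta)}\quad(\theta\to1),$$
*and $0.815\le r^*(0.3)<0.818$.*

The second limit concerns superlinear demand, which Hao and Merrill associate with transformative AI. As $|\gamma|$ approaches $1/\alpha$, a deterministic firm can secure only an exponentially small share of the profit that such demand offers.

### 4.2 Arbitrary Diminishing Returns

We now drop the power law. The proof is in Appendix C.

**Theorem 2.** *Let $\alpha\le1/3$ and fix any initial segment $g$. As $E\to\infty$, a deterministic policy guarantees share $r^*(\alpha)-o(1)$ on $\mathcal D_g$, using at most $\log_{1/\alpha}\ln E+O(1)$ runs. For $g(q)=q-1$, no deterministic policy guarantees more than $r^*(\alpha)+o(1)$.*

The policy needs only the value and slope of $f$ at the frontier $w$. All derivatives are left derivatives. Let $U$ be the forecast of $V$ obtained by replacing $f$ with its tangent line at the frontier. Define the firm's *progress* $z$ and a constant $\Lambda\ge1$ by
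$$z=\frac{w}{V'(w)^{1/(p-1)}},\qquad \Lambda=\Big(\frac{y_0}{y_1+c_0}\Big)^{1/(1-\theta)} .$$
Progress equals $1$ when the marginal value of a level equals its marginal cost. The policy has three rules.

1. **Climb.** If $z<y_1$, solve $U'(My_1)=M^{p-1}$ for $M$. Train the lowest level $My_j$ that exceeds $w$, and reassess.
2. **Finish.** If $y_1\le z<\Lambda y_1$, train level $(w/z)(z/y_1)^\theta y_0$ and stop.
3. **Stop.** If $z\ge\Lambda y_1$, stop.

The optimal ladder meets every safety constraint with equality, so it holds nothing in reserve for forecast errors. The policy succeeds because a bend in $f$ also raises the intercept of its tangent line. Since $V$ is quadratic in $f$, the higher intercept adds a cross term to all later revenue. We show that this term pays for moving to the rescaled ladder.

## 5 Few Runs and Randomized Firms

Hao and Merrill's firm trains once. The next result, proved in Appendix D, shows that a bounded number of runs is inadequate when the cutoff is unknown. It also shows that some loss survives randomization.

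**Theorem 3.** *Let $\gamma<0$, $\theta=\alpha|\gamma|<1$, and $E\to\infty$.*

1. *A deterministic policy with at most $N$ runs guarantees at most $O(E^{-\theta^{N+1}/(1-\theta)})$ on $\mathcal T_\gamma$, uniformly in $N$. Any fixed positive share therefore requires $\log_{1/\theta}\ln E-O(1)$ runs.*
2. *A randomized policy, evaluated by expected net profit, guarantees at most $1-\frac{\theta}{e(2-\theta)}+o(1)$ on $\mathcal T_\gamma$.*

For $g(q)=q-1$, the policy of Theorem 2 is thus optimal in its share and, up to an additive constant, in its number of runs.

## 6 Calibration: Spending at $\alpha=0.3$

Hao and Merrill work with $\alpha\approx0.3$, and their most permissive case is $\gamma=-1$. Solving (1) numerically gives $r^*(0.3)\approx0.816$. When demand turns out to have no cutoff, the optimal firm's last three runs compare with the informed firm's single run approximately as follows.

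| Run | Level $y_j$ | Relative quality | Relative cost |
|---|---|---|---|
| Third to last | 0.15 | 39% | 0.2% |
| Second to last | 0.49 | 70% | 9% |
| Last | 0.68 | 83% | 28% |

In total, the firm spends about 37% of $C^*_{\rm train}$ and earns about 82% of $\pi^*$. Randomization cannot reduce the worst-case loss below 6.4%.

## 7 Discussion: What Does Spending Growth Reveal?

### 7.1 Relation to Existing Conclusions

Hao and Merrill assess the industry by comparing observed spending growth with the growth of $C^*_{\rm train}$. Theorem 1 shows that this comparison depends on the firm knowing demand. Hold $E$, $a$, and $b$ fixed, so that $C^*_{\rm train}$ is constant. For $\theta\le1/3$ and in the large-$E$ limit, an optimal deterministic firm facing untruncated demand still raises its budget by factors of at least $350$, $8$, and $2$ in its last three steps (Lemma 3). Rapid growth alone is therefore not evidence of overspending. Our model has no calendar time, so it does not predict an annual rate.

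### 7.2 Key Assumptions

Each run is paid for from scratch, and revenue is collected once. A firm that could enlarge a model continuously without waste would avoid the loss under diminishing returns. In other respects our firm is favored: it observes demand without noise and may run any number of experiments.

Flat plateaus are inessential to the lower bounds. Their proofs also work with strictly increasing continuations whose total rise is arbitrarily small.

### 7.3 Future Work

Theorem 2 covers the exponent of about $0.31$ that Hao and Merrill derive from Hoffmann et al. (2022). It does not cover the estimates near $0.36$ of Besiroglu et al. (2024). For $1/3<\alpha<1$ our lower bound still applies, but we do not know whether it is tight over all concave demand. The exact randomized share also remains open.

## A Proof of the Truncated Power-Law Result

**Impossibility.** Use standard units. Suppose that, along a sequence $E\to\infty$, deterministic policies guarantee $r_E\to r>0$. Run each on untruncated demand. Let $y_0^E>\dots>y_{N-1}^E$ be the levels of its runs that advance the frontier. Let $y_N^E=o(1)$ be the initial frontier, and set $y_j^E=0$ for $j>N$. By Lemma 1,
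$$y_0^E-T_0^E\ge r(1-\theta)-o(1).$$
In particular, the levels are bounded.

For $j<N$, place the cutoff at $y_{j+1}^E$. The policy sees the same information as before until it has paid for the run at $y_j^E$. Its operating profit cannot exceed $y_{j+1}^E$, whatever it does afterward. Hence
$$y_{j+1}^E-T_j^E\ge r\big(y_{j+1}^E-c(y_{j+1}^E)\big)-o(1).$$
This also holds trivially for $j\ge N$. By Fatou's lemma, every coordinatewise limit point is an $r$-safe ladder of value at least $r(1-\theta)$. So $r\le r^*$.

If $r=r^*$, uniqueness gives $y_j^E\to y_j$. Net and idealized profit then both converge to $r^*(1-\theta)$, so actual training costs exceed idealized costs by $o(1)$ in total. Run $j$ therefore costs $\theta y_j^p+o(1)$, as claimed.

**Attainment.** Train the optimal ladder's rungs above the initial frontier in increasing order. Stop after $y_0$, or after the first rung that exceeds $Q$. If $y_{j+1}\le Q<y_j$, idealized profit is at least $Q-T_j\ge Q-G(Q)=r^*\hat\pi$. If $Q\ge y_0$, it is at least $r^*(1-\theta)\ge r^*\hat\pi$. By Lemma 2, there are at most $\log_p\ln E+O(1)$ runs.

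**Return to net profit.** Let $w$ be the frontier before the last run. The policy satisfies
$$S\le\epsilon V(w)+rc(w),\qquad c(w)\le\theta V(w).\tag{2}$$
These inequalities give $S\le V(w)\le\hat\pi/(1-\theta)$, and the final $V$ is at most $\hat\pi+S$. Measured in dollars, $\hat\pi\ge\omega^2f(q_0)^2/(4\delta)-O(1/E)$ is bounded away from zero. The error in Lemma 1 is therefore $o(\hat\pi)$, uniformly in $f$. Net profit is at least $(r^*-o(1))\pi^*$. ∎

## B Proof of the Estimates for $r^*$

**Small $\theta$.** We have $c_0\le\epsilon(1-\theta)$. If $\epsilon(1-\theta)>\theta$, then $\epsilon\ge\theta/e$ already. Otherwise, since $y-c(y)$ increases on $[0,1]$,
$$(1-\epsilon)(1-\theta)\le y_0-c_0\le\big(\epsilon(1-\theta)/\theta\big)^\theta-\epsilon(1-\theta).$$
This rearranges to $\epsilon\ge\theta(1-\theta)^{p-1}\ge\theta/e$.

Conversely, $y_j=\theta^{\theta j}e^{-\theta/(1-\theta)}$ is safe whenever $\epsilon\ge\theta^{1-\theta}/(e(1-\theta))$. Its value is $(1-\theta)(1-\theta/e+O(\theta^2))$.

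**Large $\theta$.** Fix $u<1/4$ and take $y_j=2^{-\theta j}u^{\theta/(1-\theta)}$. Then $T_j\le2uy_j\le4uy_{j+1}$, so $r^*\ge\min\{1-4u,\,y_0/2\}$.

For the converse, we adapt the classical lower bound of $4$ for online bidding. On the optimal ladder, put $\varrho_j=c_j/y_j$. Since $\tau_j\ge\varrho_j$, we have $\varrho_{j+1}\ge\varrho_j^p$. Suppose $\limsup_{\theta\to1}\varrho_0>1/4$. Then there is $\varrho>1/4$ such that, for any fixed $J$, some $\theta$ has $\varrho_j\ge\varrho$ for all $j\le J$.

For $j<J$, this gives $T_{j+1}-T_{j+2}\ge\varrho y_{j+1}\ge\varrho T_j$. The ratios $k_j=T_{j+1}/T_j\in(0,1)$ thus satisfy $k_j(1-k_{j+1})\ge\varrho$. By the AM–GM inequality, $k_j-k_{j+1}\ge2\sqrt\varrho-1>0$, which is impossible for large $J$. So $\varrho_0\le1/4+o(1)$. The claim follows from $r^*(1-\theta)\le y_0=(\varrho_0/\theta)^{\theta/(1-\theta)}$.

**The case $\theta=0.3$.** Take the ladder $0.68,\ 0.48,\ 0.145$, continued by repeated division by $10$. It has $c_0<0.08296$, $c_1<0.02598$, and $T_2<0.00049$. It satisfies (1) with $\epsilon=0.185$, and its value exceeds $0.5705=0.815\cdot0.7$.

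For any $0.818$-safe ladder, add $\frac32\,[0.182(y_1-c_1)-c_0]\ge0$ to its value. The result is at most
$$(y_0-2.5c_0)+(0.273y_1-1.273c_1)\le0.7\big(2.5^{-3/7}+0.273^{10/7}\,1.273^{-3/7}\big)<0.7\cdot0.817 .$$
So $r^*(0.3)<0.818$. ∎

## C Proof of the Diminishing-Returns Result

The impossibility claim follows from Theorem 1. For attainment, let $\theta=\alpha\le1/3$, so that $p\ge3$, and let $r=r^*(\theta)$.

### C.1 The Shape of the Optimal Ladder

Put $K=T_1/c_0$ and $\xi_j=rc_j/(\epsilon y_j)$. Then $T_j=\epsilon y_{j+1}(1+\xi_{j+1})$.

**Lemma 3.** *For $\theta\le1/3$, we have $\xi_1\le\tau_1\le K\le\frac12$, and $\tau_j\le\frac9{64}$ for $j\ge2$. Also,*
$$c_0\big(1-\theta+\tfrac32K\big)\le\theta y_1.\tag{3}$$

*Proof. Step 1: a lower bound on $r$.* Let
$$r_0=\Big(\frac38\Big)^{\theta/(1-\theta)}\frac{1-9\theta/16}{1-\theta},\qquad L=-\ln r_0=\sum_{i\ge1}\Big(\ln\frac83-\frac{1-(9/16)^i}{i}\Big)\theta^i .$$
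All coefficients are positive, and the first three exceed $0.54$, $0.639$, and $0.7$. Evaluating at $\theta=1/3$ gives $L\le0.88\theta$ and $r_0\ge0.746$ throughout the range. Using $1-r_0\ge L-L^2/2$ and $4^\theta\le1+1.77\theta$,
$$\frac{1-r_0}\theta\ge0.54+0.25\theta+0.7\theta^2\ge0.431+0.77\theta\ge4^\theta\Big(\frac12-\frac{3r_0}{32}\Big).$$
The middle inequality holds because the difference is a quadratic with negative discriminant.

The ladder with rungs $4^{-\theta j}(3/8)^{\theta/(1-\theta)}$ has $T_j=\frac43c_j$ and $c_j\le\frac38\theta y_j$. The last display shows that it is $r_0$-safe. Its value is $(3/8)^{\theta/(1-\theta)}(1-\theta/2)\ge r_0(1-\theta)$. Hence $r\ge r_0$ and $\epsilon\le0.88\theta$.

*Step 2: a first-order condition.* Return to the optimal ladder, and let $u=y_0^{p-1}$. Shrink all rungs below $y_0$ by a factor $\lambda\le1$, and choose the top rung to have cost $G(\lambda y_1)-\lambda^pT_1$. The result is safe for $\lambda$ near $1$, so its value has nonnegative derivative at $\lambda=1$. That is,
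$$pT_1\le(1-u)\,y_1G'(y_1).$$
In particular, $u<1$. Also $y_1G'(y_1)=T_0+r(p-1)c_1\le c_0+(p-\epsilon(p-1))T_1$. Substituting gives
$$K\Big(\frac u{1-u}+\epsilon(1-\theta)\Big)\le\theta.\tag{4}$$

*Step 3: $K\le1/2$.* Note that $\epsilon\ge c_0/y_1\ge\theta u$. If $u\ge3/8$, the bracket in (4) is at least $\frac35+\frac38\theta(1-\theta)\ge2\theta$, so $K\le1/2$. If $u<3/8$ and $K>1/2$, then
$$r(1-\theta)=y_0-T_0<y_0-\tfrac32c_0<r_0(1-\theta),$$
because $y-\frac32c(y)$ increases while $y^{p-1}\le2/3$. This contradicts Step 1.

*Step 4: the ratios.* By Lemma 2, $c_1\le\epsilon y_2\le T_1=Kc_0\le K\epsilon y_1$. Thus $\xi_1\le\tau_1\le K$, and $\xi_2=\xi_1\tau_1^{p-1}\le1/8$. Next, $\epsilon y_3\le T_2\le\tau_1^pT_1=\tau_1^p\epsilon y_2(1+\xi_2)$ gives $\tau_2\le9/64$. Later ratios are no larger.

*Step 5: inequality (3).* Let $m=c_0/(\theta y_1)=u/\tau_0$. Then $m\le\epsilon/\theta\le0.88$. If $K\le0.9\theta$, we get
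$$m(1-\theta+\tfrac32K)\le0.88(1+0.35\theta)<1.$$
Otherwise, use $u\le\theta/(\theta+K)$ from (4) and $\tau_0^p\ge T_1/T_0=K/(1+K)$. These give
$$m\big(1-\theta+\tfrac32K\big)\le\frac{\theta(1-\theta+\frac32K)}{\theta+K}\Big(1+\frac1K\Big)^\theta\le\frac{1+0.35\theta}{1.9}\Big(1+\frac1{0.9\theta}\Big)^\theta,$$
since both middle factors decrease in $K$. The right side increases in $\theta$ and is below $0.96$ at $\theta=1/3$. ∎

**Lemma 4.** *Let $\theta\le 1/3$. If $y_1\le z\le\Lambda y_1$, then $y=(z/y_1)^\theta y_0$ satisfies $y>z$ and*
$$G(\tau_1z)+c(y)\le\min\{G(z),\ y-r(1-\theta)\}.$$
*Moreover, $\Lambda y_1<1$, and $z-G(\tau_1z)\ge r(1-\theta)$ for $\Lambda y_1\le z\le1$.*

*Proof.* Write $z=\lambda y_1$ with $1\le\lambda\le\Lambda$, so that $c(y)=\lambda c_0$. Then
$$G(\lambda y_1)-G(\lambda y_2)\ge\lambda\big(G(y_1)-G(y_2)\big)=\lambda c_0,$$
which is the first bound. The definition of $\Lambda$ gives $\lambda^{\theta-1}y_0\ge y_1+c_0$. Hence $y-c(y)\ge z$, with equality at $\lambda=\Lambda$. In particular, $y>z$ and $\Lambda y_1\le1-\theta$.

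Let $F(\lambda)=\lambda^\theta y_0-\lambda c_0-G(\lambda y_2)$, so that $F(1)=r(1-\theta)$. On $[1,\Lambda]$, the first two terms together have derivative at least $\theta y_1-(1-\theta)c_0$. For the third term, $\Lambda^{p-1}\le c_0/c_1$ gives $\lambda^{p-1}c_2\le K^pc_0$. Therefore
$$G(\lambda y_2)-G(y_2)=(\lambda-1)T_1+r(\lambda^p-\lambda)c_2\le(\lambda-1)c_0\big(K+(p-1)K^p\big)\le\tfrac32(\lambda-1)Kc_0,$$
using $(p-1)2^{1-p}\le1/2$. By (3), $F(\lambda)\ge F(1)$, which is the second bound.

Finally, $z-G(\tau_1z)$ equals $F(\Lambda)$ at $z=\Lambda y_1$. It increases on $[0,1]$, because $G'\le1$ there. ∎

### C.2 Climbing

If $g'(q_0)=0$, then $f$ is known and one run attains $\pi^*$. Otherwise the initial progress is $\Theta(E^{-1/(p-1)})$, so for large $E$ the policy begins by climbing.

The function $h(v)=\sqrt{V(v^2)}$ is concave and nondecreasing, with $h(0)=0$. Thus $V'(v^2)=h'(v)h(v)/v$ is nonincreasing, and $V$ is concave. If $A+sv$ is the tangent to $h$ at $\sqrt w$, then $A\ge0$ and $U(x)=(A+s\sqrt x)^2$. So $U'$ is nonincreasing, and $U'(w)=V'(w)$.

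When $z<y_1$, the scale $M$ is therefore unique, and $w<My_1$. Let $j\ge1$ satisfy $My_{j+1}\le w<My_j$. Concavity gives $V(w)\ge wV'(w)\ge M^{p-1}w$.

We claim that, before each climb, the amount $S$ already spent satisfies
$$S\le M^pT_{j+1}+\epsilon\big(V(w)-M^{p-1}w\big).\tag{5}$$
This holds initially, when $S=0$. Assume (5), and rescale so that $M=1$. After training $y_j$, total spending $\tilde S$ satisfies
$$\tilde S\le T_j+\epsilon\big(V(w)-w\big)\le\epsilon V(w)+rc(w),\tag{6}$$
because $T_j=G(y_{j+1})\le G(w)$.

Suppose the policy climbs again, and mark its new quantities with tildes. By concavity of $h$, $\tilde U'\le U'$ on $[y_j,\infty)$, so $\tilde M\le1$. Since $y_j<\tilde My_1$, we have $j\ge2$. Since $\tilde My_j\le y_j$, we have $\tilde\jmath<j$, and so $T_{\tilde\jmath+1}\ge T_j$. With $\sigma=\tilde M^{p-1}$, invariant (5) is restored if
$$\Delta\triangleq V(y_j)-V(w)+w-\sigma y_j\ \ge\ (1-\tilde M^p)\,y_{j+1}(1+\xi_{j+1}).\tag{7}$$

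Set $\ell=\sqrt{y_j}$, $\phi=\sqrt w/\ell$, and $\psi=\sqrt{\tau_j}$. Then $\psi\le\phi<1$, and $\psi\le3/8$ by Lemma 3. Define $\nu\in(0,1]$ by
$$\sigma=\phi\nu+(1-\phi)\nu^2,$$
so that $\nu^2\le\sigma\le\nu$.

*The left side of (7).* Let the new tangent to $h$ have slope $\tilde s$ and height $H$ at $\phi\ell$. Then $H\ge h(\phi\ell)\ge\phi\ell$, so $\nu'=\tilde sH/(\phi\ell)\ge\tilde s$. Since
$$\sigma\le V'(y_j)=\tilde sh(\ell)/\ell=\phi\nu'+(1-\phi)\tilde s^2\le\phi\nu'+(1-\phi)\nu'^2,$$
we have $\nu'\ge\nu$. Consequently,
$$V(y_j)-V(w)\ge h(\ell)^2-H^2=(1-\phi)\ell\tilde s\,\big(h(\ell)+H\big)\ge y_j(1-\phi)(\sigma+\phi\nu).$$
Substituting for $\sigma$ gives
$$\Delta\ge y_j(1-\nu)\big(\phi^2+\nu\phi(1-\phi)\big)\ge y_{j+1}(1-\nu)\big(1+(1/\psi-1)\nu\big).$$
The last step uses that $\phi^2+\nu\phi(1-\phi)$ increases in $\phi$ for fixed $\nu$.

*The right side of (7).* Since $p\ge3$, we have $\tilde M^p\ge\sigma^{3/2}\ge\nu\sigma$. Hence
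$$1-\tilde M^p\le(1-\nu)\big(1+\nu+(1-\phi)\nu^2\big)\le(1-\nu)\big(1+(2-\psi)\nu\big).$$

Comparing the two bounds, it suffices to show $(1/\psi+\psi-3)\nu\ge3\xi_{j+1}$. The left side is at least $\nu/24$. On the right, $y_j<\tilde My_1$ gives
$$3\xi_{j+1}=3\xi_1\tau_j^{p-1}(y_j/y_1)^{p-1}\le\tfrac32\big(\tfrac9{64}\big)^2\sigma<\nu/24 .$$
This proves (7), and hence (5).

The index $j$ falls with each climb. Initially $y_j>w/M\ge z$, so Lemma 2 bounds the number of runs by $\log_p\ln E+O(1)$.

### C.3 Stopping

Consider the last climb, from $w$ to $y_j$, in units with $M=1$. Let $z\ge y_1$ now denote the progress at $y_j$.

**Case $z\ge1$, including $z=\infty$.** The policy stops. The concave function $V-c$ has its maximum in $[w,y_j]$. By (6),
$$V(y_j)-\tilde S\ge r\big(V(y_j)-c(w)\big)\ge r\hat\pi.$$

**Case $z<1$.** Let $\varsigma=V'(y_j)=(y_j/z)^{p-1}\le1$ and $B=V(y_j)-\varsigma y_j\ge0$. Using $V(w)\le B+\varsigma w$ and $w\ge y_{j+1}$ in the first inequality of (6), we get
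$$\tilde S\le\epsilon B+\epsilon\varsigma y_{j+1}+rc_{j+1}.$$
Rescale levels and money so that the slope $\varsigma$ becomes $1$. The frontier is now at level $z$. Since $\tau_j\le\tau_1$,
$$V(z)=B+z,\qquad V(x)\le B+x,\qquad\tilde S\le\epsilon B+G(\tau_1z).$$
In particular, $\hat\pi\le B+1-\theta$. If $z\ge\Lambda y_1$, Lemma 4 shows that stopping yields at least $r(B+1-\theta)\ge r\hat\pi$.

Otherwise the firm trains the level $y$ of Lemma 4. Its final spending $S$ satisfies
$$S\le\epsilon V(z)+rc(z),\qquad S\le\epsilon B+y-r(1-\theta).\tag{8}$$
The maximizer $x$ of $V-c$ is at least $z$. If $x\le y$, the first bound in (8) gives $V(y)-S\ge r(V(x)-c(x))$.

If $x>y$, let $k=(V(y)-V(z))/(y-z)\in[0,1]$. Concavity gives $V(x)\le V(z)+k(x-z)$, so it suffices to show
$$V(z)+k(y-z)-S\ge r\big(V(z)+k(x-z)-c(x)\big).$$
Both sides are affine in $k$. The first bound in (8) gives the inequality at $k=0$, and the second gives it at $k=1$.

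In every case, idealized profit is at least $r\hat\pi$. The last run satisfies the first part of (2) by (6) or (8). It starts from a frontier $w$ with progress below $1$, where $c(w)=\theta wc'(w)\le\theta wV'(w)\le\theta V(w)$. The last paragraph of Appendix A therefore converts the guarantee to net profit. ∎

## D Proof of the Few-Runs and Randomization Result

Use standard units.

**Few runs.** We may assume that the guarantee is nonnegative. On untruncated demand, let $x_0<x_1<\cdots$ be the successive frontiers. A cutoff at $x_i$ forces $c(x_{i+1})\le x_i$. With $\bar x_i=\theta^{1/(p-1)}x_i$, this reads $\bar x_{i+1}\le\bar x_i^{\,\theta}$.

Since $\bar x_0=\Theta(E^{-\theta/(1-\theta)})$, the frontier after at most $N$ runs is $O(E^{-\theta^{N+1}/(1-\theta)})$. This bounds net profit on untruncated demand, while $\pi^*\to1-\theta$. A fixed positive share thus requires $\theta^N\ln E=O(1)$.

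**Randomization.** We average over a two-point prior, as in Yao's principle. Put $k=\theta/(1-\theta)$ and $\mu=(1+k/2)^{-1/k}$, and define $Q$ by
$$c(Q)=(1-\theta)(\mu-\mu^{1+k}).$$
Demand is untruncated with probability $\mu$ and is cut off at $Q$ otherwise. For large $E$, $Q$ exceeds the initial frontier. Define *regret* as $\hat\pi$ minus idealized profit, which is always nonnegative.

Fix a deterministic policy, and let $x$ be its highest level on untruncated demand. If it makes at least two runs above $Q$ there, its regret on untruncated demand is at least $c(Q)$. Otherwise, its regret on truncated demand is at least $c(x)-c(Q)$, and its expected regret is at least
$$\mu\big(1-\theta-x+c(x)\big)+(1-\mu)\big(c(x)-c(Q)\big)\ge\mu c(Q).$$
Here we used $\max_x(\mu x-c(x))=(1-\theta)\mu^{1+k}$.

In both cases expected regret is at least $\mu c(Q)$, and the same then holds for randomized policies. Both benchmarks are at most $1-\theta$. By Lemma 1, a guarantee of $r$ therefore requires
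$$1-r+o(1)\ge\mu^2(1-\mu^k)=\frac{k}{2+k}\Big(1+\frac k2\Big)^{-2/k}\ge\frac\theta{e(2-\theta)}.\qquad∎$$
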